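# A Short Proof of the Robust Bellman Equation for Sinkhorn Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Sester and Zhang (2025) proved the Bellman equation and the convergence of robust $Q$-iteration for Markov decision processes whose transitions are uncertain within a Sinkhorn or Wasserstein ball. We give a short, self-contained proof of both results under the same assumptions. It rests on one observation: when the centre of the ball moves, any element of the old ball enters the new one after a short step towards the new centre. The step is small in total variation, by an explicit amount that does not depend on strict feasibility. This gives the continuity of the Bellman operator and measurable, nearly worst-case transition kernels at once. Weak compactness, hemicontinuity, Berge's theorem, selection theorems and duality are not used.

## 1 Introduction

In a distributionally robust Markov decision process (MDP), an agent chooses an action and an adversary then chooses the law of the next state from an ambiguity set. Lu, Sester and Zhang (2025), henceforth LSZ, take this set to be a Sinkhorn ball around a reference kernel and build a deep $Q$-learning algorithm on it. Their central theoretical result is that the robust value function solves a Bellman equation (LSZ, Proposition 2.8) and that the associated $Q$-iteration converges geometrically (LSZ, Theorem 2.9).

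The contraction estimate behind this result is immediate. On a continuous state space, the work lies in showing that the worst-case expectation is continuous in the state and action, and that the adversary can approach it measurably.

LSZ settle both points topologically. They prove lower semicontinuity of the Sinkhorn distance, a moment bound, weak compactness of the ball, and upper and lower hemicontinuity. They then apply Berge's maximum theorem and the general dynamic programming theorem of Neufeld, Sester and Šikić (2023). We replace this whole chain, including the general theorem, by one explicit convex combination.

### 1.1 Contributions

1. We give a formula that carries an element of one ball into any other ball, measurably and with an explicit total variation bound (Proposition 3.1).
2. We deduce the Bellman equation and the convergence of $Q$-iteration at full strength (Proposition 2.5 and Theorem 2.6). The proof covers unbounded state spaces, the Wasserstein case, and balls with no strictly feasible point.
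3. The same argument gives a modulus of continuity for the optimal $Q$ function (inequality (3.3)).

Beyond basic measure theory, we use only Pinsker's inequality, the data-processing inequality and Banach's fixed point theorem.

### 1.2 Related Literature

Robust dynamic programming on discrete spaces goes back to Iyengar (2005) and Nilim and El Ghaoui (2005). Neufeld, Sester and Šikić (2023, Theorem 2.7) treat continuous spaces when the ambiguity sets form a continuous, compact-valued correspondence. The only earlier proof for the present setting that we know is that of LSZ, which verifies these hypotheses. Hafsi et al. (2026) follow the same route for Wasserstein ambiguity. Sinkhorn balls were introduced into robust optimisation by Wang, Gao and Xie (2021), and Cescon, Martin and Ferrari-Trecate (2026) study their convexity and weak compactness.

Direct stability estimates are known for balls of a metric. Pichler and Xu (2022) bound the Hausdorff distance between two such balls. Wang and Blanchet (2026) use strong duality to prove a Lipschitz estimate for the Wasserstein Bellman operator, and the case $\delta=0$ of our Proposition 3.2(i) is essentially their estimate. The Sinkhorn distance is not a metric, and the centre of a Sinkhorn ball need not be strictly feasible.

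Our ingredients are known, and we reprove them.

- Lemma 5.1(i) is the shadow construction of Eckstein and Nutz (2022), which also appears in LSZ (Lemma 6.5).
- Lemma 5.1(ii) is the classical strong convexity of entropy. For finite spaces, see Marks, Rioux and Passeggeri (2026, Lemma 13) for the computation and Guo (2026) for its use with Sinkhorn ambiguity sets.
- Restoring feasibility by mixing with a strictly feasible point is an idea of Robinson (1975). LSZ (Lemma 6.7) use such a mixture, and argue separately by compactness and strict convexity when there is no such point.
- Patching along a dense sequence is a standard device, and the closing contraction and verification argument follows the pattern of Blackwell (1965).

What we add is the observation that strong convexity can replace strict feasibility in the mixing step. The resulting total variation bound is strong enough to make all the compactness arguments unnecessary.

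Section 2 fixes the model and states the results. Section 3 presents the two propositions on which they rest, and Section 4 concludes. All proofs are in Section 5.

## 2 Setting and Preliminaries

The model and the assumptions are those of LSZ.

### 2.1 Distributionally Robust Markov Decision Processes

Let $\mathcal X\subseteq\mathbb R^d$ be closed and let $A\subseteq\mathbb R^m$ be finite, both non-empty. Write $s=(x,a)$ for points of $S:=\mathcal X\times A$, and put $|s-s'|:=\|x-x'\|+\|a-a'\|$. Let $\mathcal M_1(\mathcal X)$ be the set of Borel probability measures on $\mathcal X$. A *kernel* is a Borel map $K$ into $\mathcal M_1(\mathcal X)$; equivalently, $K(\cdot)(E)$ is Borel for each Borel set $E$.

For probability measures $\alpha,\beta$, the relative entropy is $H(\alpha\mid\beta):=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ if $\alpha\ll\beta$, and $+\infty$ otherwise. The total variation norm is

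$$\|\alpha-\beta\|_1:=\sup_{|g|\le1}\int g\,d(\alpha-\beta)=2\sup_E|\alpha(E)-\beta(E)|\le 2 .$$

The last supremum may be taken over a countable algebra generating the Borel sets. We use two textbook inequalities (see Nutz, 2022, Chapter 1).

- *Pinsker:* $H(\alpha\mid\beta)\ge\frac12\|\alpha-\beta\|_1^2$.
- *Data processing:* if one Markov kernel sends $\alpha$ to $\alpha'$ and $\beta$ to $\beta'$, then $H(\alpha'\mid\beta')\le H(\alpha\mid\beta)$.

Fix a radius $\varepsilon>0$, a regularisation parameter $\delta\ge0$ and a prior $\nu\in\mathcal M_1(\mathcal X)$.

**Definition 2.1 (Sinkhorn distance).** For $\mu,\mathbb P\in\mathcal M_1(\mathcal X)$ with set of couplings $\Pi(\mu,\mathbb P)$, let

$$W_\delta(\mu,\mathbb P):=\inf_{\pi\in\Pi(\mu,\mathbb P)}\Big\{\int\|z-y\|\,\pi(dz,dy)+\delta H(\pi\mid\mu\otimes\nu)\Big\}\in[0,\infty].$$

For $\delta=0$ the entropy term is omitted, and $W:=W_0$ is the Wasserstein-1 distance.

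**Assumption 2.2.** The reference kernel $\widehat{\mathbb P}:S\to\mathcal M_1(\mathcal X)$ has finite first moments and is continuous with respect to $W$.

**Assumption 2.3.** For every $s\in S$ we have $W_\delta(\widehat{\mathbb P}(s),\widehat{\mathbb P}(s))\le\varepsilon$.

The ambiguity set at $s$ is the ball

$$\mathcal B(s):=\{\mathbb P\in\mathcal M_1(\mathcal X): W_\delta(\widehat{\mathbb P}(s),\mathbb P)\le\varepsilon\}.$$

We call a kernel $K$ on $S$ *feasible* if $K(s)\in\mathcal B(s)$ for all $s$. By the two assumptions, $\widehat{\mathbb P}$ is feasible.

A *policy* is a sequence $\mathbf a=(a_t)_{t\ge0}$ of Borel maps $\mathcal X\to A$. Let $\mathfrak P_{x,\mathbf a}$ be the set of laws of Markov chains $(X_t)_{t\ge0}$ that start at $x$ and whose transition kernels satisfy $\mathbb P_t(z)\in\mathcal B(z,a_t(z))$ for all $t\ge 0$ and $z\in\mathcal X$.

### 2.2 Optimisation Problem

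**Assumption 2.4.** The discount factor satisfies $0<\gamma<1$. The reward $r:S\times\mathcal X\to\mathbb R$ is bounded and continuous, and there is $L>0$ such that $|r(s,y)-r(s',y)|\le L|s-s'|$ for all $s,s',y$.

Assumptions 2.2–2.4 are in force throughout. The robust value function is

$$V_\delta(x):=\sup_{\mathbf a}\ \inf_{\mathbb P\in\mathfrak P_{x,\mathbf a}}J(\mathbf a,\mathbb P),\qquad J(\mathbf a,\mathbb P):=\mathbb E_{\mathbb P}\Big[\sum_{t=0}^\infty\gamma^t r(X_t,a_t(X_t),X_{t+1})\Big].$$

### 2.3 Dynamic Programming: The Bellman Equation

For a bounded Borel function $v:\mathcal X\to\mathbb R$, define the one-step payoff and its worst case by

$$F_v(s,\mathbb P):=\int\big(r(s,y)+\gamma v(y)\big)\,\mathbb P(dy),\qquad \Phi_v(s):=\inf_{\mathbb P\in\mathcal B(s)}F_v(s,\mathbb P).$$

**Proposition 2.5 (Robust Bellman equation).** *The function $V_\delta$ is bounded and continuous, and*

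$$V_\delta(x)=\max_{a\in A}\ \inf_{\mathbb P\in\mathcal B(x,a)}\int\big(r(x,a,y)+\gamma V_\delta(y)\big)\,\mathbb P(dy)\qquad\text{for all }x\in\mathcal X.$$

*There is a Borel map $a^*:\mathcal X\to A$ attaining this maximum, and the stationary policy $(a^*,a^*,\dots)$ is optimal.*

### 2.4 $Q$-learning

The optimal robust $Q$ function is $Q_\delta^*:=\Phi_{V_\delta}$. For $Q$ in the space $C_b(S)$ of bounded continuous functions, set

$$M_Q(x):=\max_{b\in A}Q(x,b),\qquad \mathcal H_\delta Q:=\Phi_{M_Q}.$$

**Theorem 2.6 (Convergence of robust $Q$-iteration).** *The operator $\mathcal H_\delta$ maps $C_b(S)$ into itself, and $Q_\delta^*$ is its unique fixed point there. For every $Q_0\in C_b(S)$, the iterates $Q_{k+1}=\mathcal H_\delta Q_k$ satisfy*

$$\|Q_k-Q_\delta^*\|_\infty\le\gamma^k\|Q_0-Q_\delta^*\|_\infty .$$

## 3 Moving Between Sinkhorn Balls

### 3.1 A Step Towards the New Centre

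Put

$$w(s,s'):=W(\widehat{\mathbb P}(s),\widehat{\mathbb P}(s')),\qquad \omega(u):=\begin{cases}\sqrt{2u/\delta},&\delta>0,\\ 2u/\varepsilon,&\delta=0.\end{cases}$$

By Assumption 2.2, the function $w$ is finite, symmetric and continuous, and it vanishes on the diagonal.

**Proposition 3.1.** *For every $s_0\in S$ and $\mathbb P\in\mathcal B(s_0)$ there is a feasible kernel $K$ such that*

$$\|K(s)-\mathbb P\|_1\le\omega(w(s_0,s))\qquad\text{for all }s\in S.\tag{3.1}$$

To obtain $K(s)$, start at $\mathbb P$ and travel a total variation distance $\omega(w(s_0,s))$ along the segment towards $\widehat{\mathbb P}(s)$, stopping early if $\widehat{\mathbb P}(s)$ is reached. Moving the centre raises the Sinkhorn distance to $\mathbb P$ by at most $w(s_0,s)$, and this step removes the excess.

### 3.2 The One-Step Problem

**Proposition 3.2.** *Let $v:\mathcal X\to\mathbb R$ be bounded and Borel, and put*

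$$D(s,s'):=L|s-s'|+\big(\|r\|_\infty+\gamma\|v\|_\infty\big)\,\omega(w(s,s')).\tag{3.2}$$

*(i) We have $|\Phi_v(s)-\Phi_v(s')|\le D(s,s')$ for all $s,s'\in S$. In particular, $\Phi_v\in C_b(S)$.*

*(ii) For every $\eta>0$ there is a feasible kernel $K$ with $F_v(s,K(s))\le\Phi_v(s)+\eta$ for all $s\in S$.*

These are the two facts that dynamic programming requires. Since $\|V_\delta\|_\infty\le\|r\|_\infty/(1-\gamma)$, part (i) and Proposition 2.5 also give

$$|Q_\delta^*(s)-Q_\delta^*(s')|\le L|s-s'|+\frac{\|r\|_\infty}{1-\gamma}\,\omega(w(s,s')).\tag{3.3}$$

**Remark 3.3 (Strict feasibility can fail).** Let $\delta>0$ and $\mathcal X=\{0,1\}$, let $\widehat{\mathbb P}\equiv\nu$ be uniform, and take $\varepsilon=W_\delta(\nu,\nu)>0$. Assumptions 2.2 and 2.3 hold. The function $W_\delta(\nu,\cdot)$ is convex and invariant under the reflection $y\mapsto1-y$, so $\nu$ minimises it. Hence no $\mathbb P$ satisfies $W_\delta(\nu,\mathbb P)<\varepsilon$. A proof at full strength must cover this situation, and Proposition 3.1 does so without treating it separately.

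## 4 Conclusion

The Bellman equation for Sinkhorn balls and the convergence of robust $Q$-iteration follow from a triangle inequality and the strong convexity of entropy. Part of the saving comes from using nearly worst-case kernels. The compactness route also shows that the infimum over each ball is attained. That fact is not part of either result, and we neither use nor prove it.

## 5 Auxiliary Results and Proofs

### 5.1 Auxiliary Results

**Lemma 5.1.** *Let $\mu,\mu',\mathbb P,\mathbb P_0,\mathbb P_1\in\mathcal M_1(\mathcal X)$ and $0<\theta<1$. Then*

*(i)* $W_\delta(\mu',\mathbb P)\le W_\delta(\mu,\mathbb P)+W(\mu,\mu')$;

*(ii)* $W_\delta\big(\mu,(1-\theta)\mathbb P_0+\theta\mathbb P_1\big)\le(1-\theta)W_\delta(\mu,\mathbb P_0)+\theta W_\delta(\mu,\mathbb P_1)-\frac\delta2\theta(1-\theta)\|\mathbb P_0-\mathbb P_1\|_1^2$.

*Proof.* (i) Take $\pi\in\Pi(\mu,\mathbb P)$ and $\kappa\in\Pi(\mu,\mu')$, and disintegrate $\kappa(dz,dz')=\mu(dz)N(z,dz')$. Let $(Z,Y,Z')$ have law $\pi(dz,dy)N(z,dz')$. Then $(Z,Z')$ has law $\kappa$, the law $\pi'$ of $(Z',Y)$ belongs to $\Pi(\mu',\mathbb P)$, and

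$$\mathbb E\|Z'-Y\|\le\mathbb E\|Z-Y\|+\mathbb E\|Z-Z'\|.$$

Applying $N$ to the first coordinate sends $\pi$ to $\pi'$ and $\mu\otimes\nu$ to $\mu'\otimes\nu$. By data processing, $H(\pi'\mid\mu'\otimes\nu)\le H(\pi\mid\mu\otimes\nu)$. Combine the two inequalities and take the infimum over $\pi$ and $\kappa$.

(ii) Take $\pi_i\in\Pi(\mu,\mathbb P_i)$ for $i=0,1$. Then $\pi:=(1-\theta)\pi_0+\theta\pi_1$ couples $\mu$ with $(1-\theta)\mathbb P_0+\theta\mathbb P_1$. The transport cost is linear in the coupling, which settles the case $\delta=0$.

For $\delta>0$ we may assume that both $\pi_i$ have finite entropy relative to $R:=\mu\otimes\nu$. Integrating $\log\frac{d\pi_i}{dR}=\log\frac{d\pi}{dR}+\log\frac{d\pi_i}{d\pi}$ against $\pi_i$ and averaging gives

$$(1-\theta)H(\pi_0\mid R)+\theta H(\pi_1\mid R)=H(\pi\mid R)+(1-\theta)H(\pi_0\mid\pi)+\theta H(\pi_1\mid\pi).$$

We have $\pi_0-\pi=\theta(\pi_0-\pi_1)$ and $\pi_1-\pi=(1-\theta)(\pi_1-\pi_0)$. By Pinsker's inequality, the last two terms therefore sum to at least

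$$\tfrac12\theta(1-\theta)\|\pi_0-\pi_1\|_1^2\ \ge\ \tfrac12\theta(1-\theta)\|\mathbb P_0-\mathbb P_1\|_1^2 .$$

Multiply by $\delta$, add the transport costs, and take the infimum over $\pi_0$ and $\pi_1$. ∎

### 5.2 Proofs

**Proof of Proposition 3.1.** For $s\in S$ write $\mu:=\widehat{\mathbb P}(s)$, $u:=w(s_0,s)$ and $\Delta:=\|\mu-\mathbb P\|_1$. Define

$$K(s):=(1-\theta)\mathbb P+\theta\mu,\qquad \theta:=\begin{cases}\omega(u)/\Delta,&\Delta>\omega(u),\\ 1,&\Delta\le\omega(u).\end{cases}$$

As functions of $s$, $u$ is continuous and $\Delta$ is a countable supremum of Borel functions, so $K$ is a kernel. Also $\|K(s)-\mathbb P\|_1=\theta\Delta\le\omega(u)$, which is (3.1).

It remains to check that $K(s)\in\mathcal B(s)$. If $\theta=1$, this is Assumption 2.3. If $\theta=0$, then $u=0$, so $K(s)=\mathbb P\in\mathcal B(s_0)=\mathcal B(s)$. Otherwise $\theta\Delta=\omega(u)$, and the two parts of Lemma 5.1 give

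$$W_\delta(\mu,K(s))\le(1-\theta)\Big(\varepsilon+u-\frac\delta2\theta\Delta^2\Big)+\theta\,W_\delta(\mu,\mu).$$

If $\delta>0$, then $\frac\delta2\theta\Delta^2\ge\frac\delta2(\theta\Delta)^2=u$, so the right-hand side is at most $(1-\theta)\varepsilon+\theta\varepsilon=\varepsilon$.

If $\delta=0$, then $W_0(\mu,\mu)=0$ and $u=\varepsilon\theta\Delta/2\le\varepsilon\theta$, so it is at most $(1-\theta)(1+\theta)\varepsilon\le\varepsilon$. ∎

**Proof of Proposition 3.2.** Let $\mathbb P\in\mathcal B(s_0)$ and let $K$ be the kernel of Proposition 3.1. Feasibility of $K$, the Lipschitz bound on $r$ and (3.1) give

$$\Phi_v(s)\le F_v(s,K(s))\le F_v(s_0,\mathbb P)+D(s_0,s)\qquad\text{for all }s\in S.\tag{5.1}$$

(i) Take the infimum over $\mathbb P$ in (5.1), then exchange $s_0$ and $s$. This proves the estimate. Since $D$ is continuous and vanishes on the diagonal, $\Phi_v$ is continuous. It is bounded by $\|r\|_\infty+\gamma\|v\|_\infty$.

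(ii) Let $(s_n)$ be a dense sequence in $S$. Choose $\mathbb P_n\in\mathcal B(s_n)$ with $F_v(s_n,\mathbb P_n)\le\Phi_v(s_n)+\eta/3$, and let $K_n$ be the corresponding kernel of Proposition 3.1. The open sets $\{s:D(s_n,s)<\eta/3\}$ cover $S$. Let $n(s)$ be the index of the first one containing $s$. This index is Borel, so $K(s):=K_{n(s)}(s)$ is a feasible kernel. With $n=n(s)$, inequality (5.1) and part (i) give

$$F_v(s,K(s))\le\Phi_v(s_n)+\tfrac23\eta\le\Phi_v(s)+\eta .\qquad∎$$

**Proof of Proposition 2.5 and Theorem 2.6.** By Proposition 3.2(i), $\mathcal H_\delta$ maps $C_b(S)$ into itself. Maxima, expectations and infima do not increase uniform distances, so

$$\|\mathcal H_\delta Q-\mathcal H_\delta Q'\|_\infty\le\gamma\|Q-Q'\|_\infty .$$

By Banach's theorem, $\mathcal H_\delta$ has a unique fixed point $\overline Q\in C_b(S)$, and $\|Q_k-\overline Q\|_\infty\le\gamma^k\|Q_0-\overline Q\|_\infty$. The function $v:=M_{\overline Q}$ is bounded and continuous, and

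$$\overline Q=\Phi_v,\qquad v(x)=\max_{a\in A}\Phi_v(x,a).\tag{5.2}$$

We show that $v=V_\delta$. Let $\mathbb P\in\mathfrak P_{x,\mathbf a}$ have transition kernels $\mathbb P_t$. The telescoping identity $\sum_t\gamma^t\big(\gamma v(X_{t+1})-v(X_t)\big)=-v(X_0)$ and the Markov property give

$$J(\mathbf a,\mathbb P)-v(x)=\sum_{t=0}^\infty\gamma^t\,\mathbb E_{\mathbb P}\Big[F_v\big((X_t,a_t(X_t)),\mathbb P_t(X_t)\big)-v(X_t)\Big].\tag{5.3}$$

Sums and expectations may be interchanged because $r$ and $v$ are bounded.

*Lower bound.* Enumerate $A$ and let $a^*(z)$ be the first maximiser of $\Phi_v(z,\cdot)$. This map is Borel. For the policy $\mathbf a^*=(a^*,a^*,\dots)$ and any $\mathbb P\in\mathfrak P_{x,\mathbf a^*}$, every bracket in (5.3) is non-negative by (5.2). Hence

$$V_\delta(x)\ge\inf_{\mathbb P\in\mathfrak P_{x,\mathbf a^*}}J(\mathbf a^*,\mathbb P)\ge v(x).$$

*Upper bound.* Let $\mathbf a$ be any policy, let $\eta>0$, and take $K$ from Proposition 3.2(ii). The kernels $\mathbb P_t(z):=K(z,a_t(z))$ define some $\mathbb P\in\mathfrak P_{x,\mathbf a}$. By (5.2), every bracket in (5.3) is now at most $\eta$, so $J(\mathbf a,\mathbb P)\le v(x)+\eta/(1-\gamma)$. Since $\mathbf a$ and $\eta$ were arbitrary, $V_\delta(x)\le v(x)$.

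Thus $V_\delta=v$ and $\mathbf a^*$ is optimal. The second identity in (5.2) is the Bellman equation, and the first says that $\overline Q=Q_\delta^*$. ∎
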